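\documentclass[authoryear,preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}[1]{\mathsf{E}\left\{#1\right\}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tR}{\widetilde R}
\newcommand{\ve}{\mathbf e}
\newcommand{\vz}{\mathbf z}
\newcommand{\vnu}{\boldsymbol\nu}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Error Bound for Multi-Rate Distributed
Unscented Kalman Filtering Under Collective Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

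\begin{abstract}
Abooshahab and Hovd (2026) proved that the multi-rate distributed unscented
Kalman filter with information diffusion has exponentially bounded mean-square
error. They assume uniform bounds on the statistical linearizations and noise
covariances, one-hop collective detectability with a trivial invisible subspace,
and a coherence bound on the linearization discrepancies. For the arithmetic
diffusion mean they add a contraction--mixing condition. We give a shorter,
self-contained proof of this theorem, with the same constants and for both fused
means. Once the standard covariance bounds are in place, one completion of
squares accounts for prediction, update, fusion, discrepancies and noise. The
proof needs no gain bound, no closed-loop contraction lemma and no mixing lemma.
It yields a closed-form stability criterion, implied by the coherence bound, and
a smaller decay factor. We also show that the original contraction--mixing
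condition cannot hold with its stated constants, and replace it by one that can.
\end{abstract}

\begin{keyword}
Kalman filtering \sep distributed filtering \sep multi-rate systems \sep
mean-square boundedness \sep completion of squares
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sensor network can track a state that none of its nodes observes alone,
provided each node tells its neighbours both its estimate and how much that
estimate can be trusted. The usual way to do so is to average information
matrices and information vectors, as in covariance intersection \citep{JU97} and
consensus on information \citep{BC14}. A stability proof for such a filter has
two parts. It must bound the computed covariances, and it must then bound the
true errors.

For linear systems the second part can follow from consistency, since the
computed covariance dominates the true one \citep{BC14,HXF18,Hu25}. For nonlinear
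systems the gains depend on the data and the computed covariance need not cover
the linearization error. One then studies the error in the norm of the
information matrix, following \citet{DP68} and \citet{Reif99}. The distributed
form of this method is due to \citet{BC14,BC16}. They prove that prediction
contracts this norm, use a convexity lemma to show that fusion does not expand
it, and add the remaining terms as perturbations. A recent application of the
method is \citet{deHeij26}.

\citet{AH26}, abbreviated AH below, analyse an unscented filter whose nodes
sample at different rates. Their main result (AH, Theorem~4, which incorporates
the covariance bounds of their Theorem~3) gives exponential mean-square
boundedness under uniform model bounds, collective detectability of the full
state and an explicit threshold on the linearization discrepancies. Its proof
writes the covariance recursion in Joseph form, bounds the gain, bounds a
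smallest singular value and inverts the closed-loop matrix. A perturbation
estimate, a tuned Young inequality and a Schur-complement mixing lemma then
complete the argument.

This paper makes three contributions. First, that chain is replaced by one
sum-of-squares identity, which contains a free test vector and a free split of
the prediction error. The resulting inequality is linear in the two quantities
that the nodes average, so it passes through fusion unchanged. Strict contraction
comes from counting a fraction of the old error as process noise. Second, the
identity gives a closed-form stability criterion under the standing assumptions
of AH (Theorem~\ref{thm:err}). Their threshold implies this criterion, so their
theorem follows in full (Corollary~\ref{cor:AH}). Third, their additional
condition for the diffusion mean is shown to be unsatisfiable, whereas the one
obtained here can be met (Remark~\ref{rem:void}). The subspace and $H_\infty$
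filters of AH are not considered.

The ingredients have a history. The identity is a one-step form of the classical
least-squares description of the Kalman filter, in which the weighted error is at
most the energy of the disturbances \citep{BR71}. Comparison of least-squares
costs is used for distributed moving-horizon estimation by \citet{Bat19}, and in
place of Riccati algebra for the centralized linear filter by \citet{RQM26}. The
covariance bounds are proved by the argument of \citet{BC14} as adapted in AH.
That argument is already short, and it is included only for completeness.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:filter}
recalls the filter and the assumptions. Section~\ref{sec:analysis} states the
results. Section~\ref{sec:compare} compares the proofs,
Section~\ref{sec:example} evaluates the conditions on an example, and
Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~A.

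\medskip
\noindent\textit{\textbf{Mathematical Notation}}: Vectors are bold,
$\|\cdot\|$ is the Euclidean or spectral norm, and
$\|\vz\|_M^2=\vz^{\T}M\vz$. The symbol $\preceq$ is the semidefinite order and
$\E{\cdot}$ is expectation. The inverse of a covariance $\cP$ is written
$\Omega$, with the same indices.

\section{Problem Formulation}\label{sec:problem}

A finite set of nodes observes a nonlinear process. All sampling instants lie on
a common grid of ticks $n=0,1,\dots$, and $\mathbf x_n$ is the state at tick $n$.
Node $l$ receives data from a neighbourhood $\cN_l$, which contains $l$, and uses
weights
\begin{equation}\label{eq:weights}
c_{j,l}\geq\underline c>0\quad(j\in\cN_l),\qquad \sum_{j\in\cN_l}c_{j,l}=1 .
\end{equation}
At the end of tick $n$ it holds an estimate with error
$\ve_{l,n}=\mathbf x_n-\hat{\mathbf x}_{l,n}$ and a computed covariance
$\cP_{l,n}$. The errors are \emph{exponentially bounded in mean square with
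factor} $\rho<1$ if there are constants $A,B$, independent of the initial errors,
such that
\begin{equation}\label{eq:ebms}
\max_l\E{\|\ve_{l,n}\|^2}\leq A\rho^{\,n}\max_l\E{\|\ve_{l,0}\|^2}+B,
\qquad n\geq0 .
\end{equation}

\section{Multi-Rate Distributed Unscented Kalman Filtering}\label{sec:filter}

The filter is Algorithm~3 of AH. As in their analysis, the sigma points enter
only through the exact relations recalled below.

\subsection{Statistical linearization and the local recursion}

Fix a node and a tick $n\geq1$. When indices are omitted,
$\ve,\cP,F,E,\tQ,\mathbf w$ belong to tick $n-1$ and the other quantities to
tick $n$. Superscripts $-$ and $L$ mark the prediction and the local posterior.
The local recursion is
\begin{align}
\cP^-&=F\cP F^{\T}+\tQ, & \ve^-&=(F+E)\ve+\mathbf w,\label{eq:pred}\\
\Omega^L&=\Omega^-+J, &
\ve^L&=\ve^--\mathcal K\big((H+D)\ve^-+\mathbf v\big),\label{eq:upd}
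\end{align}
where
\[
J=H^{\T}\tR^{-1}H,\qquad
\mathcal K=\cP^-H^{\T}\big(H\cP^-H^{\T}+\tR\big)^{-1}.
\]
Here $F$ and $H$ are the sigma-point regression matrices, $E$ and $D$ are the
unknown linearization discrepancies, and $\mathbf w$ and $\mathbf v$ are the
noises. The matrices $\tQ=Q+\Sigma^f$ and $\tR=R+\Sigma$ are the noise
covariances plus positive semidefinite regression residuals. All of these
matrices may be random. At a tick where the node has no sample we set $H=D=0$,
$\mathbf v=0$ and $\tR=\underline rI$, with $\underline r$ as in
Assumption~\ref{ass}. Multi-rate sampling then needs no separate treatment.

\subsection{Diffusing information matrices}

Each tick ends with the fusion
\begin{equation}\label{eq:fuse}
\Omega_{l,n}=\sum_{j\in\cN_l}c_{j,l}\Omega^L_{j,n}.
\end{equation}
The estimates are combined by one of two rules. The weights of either rule sum to
the identity, so the errors obey the same rule:
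\begin{align}
\Omega_{l,n}\ve_{l,n}&=\sum_{j\in\cN_l}c_{j,l}\Omega^L_{j,n}\ve^L_{j,n}
&&\text{(information mean)},\label{eq:info}\\
\ve_{l,n}&=\sum_{j\in\cN_l}c_{j,l}\ve^L_{j,n}
&&\text{(diffusion mean)}.\label{eq:diff}
\end{align}

\subsection{Detectability and standing assumptions}

\begin{definition}[AH, Definition~2]\label{def}
Let $J^{\mathrm{col}}_{l,k}=\sum_{j\in\cN_l}J_{j,k}$. Let
$\Phi_l(k,n)=(F_{l,n-1}\cdots F_{l,k})^{-1}$ for $k<n$, and $\Phi_l(n,n)=I$.
The network is \emph{one-hop collectively detectable}, with invisible subspace
$\mathcal V$, if there are $N\geq1$ and $\beta>0$ such that
\begin{equation}\label{eq:gram}
\sum_{k=n-N+1}^{n}\Phi_l(k,n)^{\T}J^{\mathrm{col}}_{l,k}\Phi_l(k,n)
\succeq\beta\Pi
\end{equation}
for all $l$ and all $n\geq N$, where $\Pi$ projects orthogonally onto
$\mathcal V^\perp$.
\end{definition}

AH also require $\mathcal V$ to be invariant and unseen by the sensors. These two
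properties are not used here.

\begin{assumption}\label{ass}
The weights satisfy \eqref{eq:weights}, and the following hold with
deterministic constants.
\begin{enumerate}
\item Almost surely, at every node and tick,
\begin{gather*}
\|F\|\leq\bar f,\quad \|F^{-1}\|\leq\check f,\quad \|H\|\leq\bar h,\quad
\|E\|\leq\bar d_E,\quad \|D\|\leq\bar d_D,\\
0\prec\underline qI\preceq\tQ\preceq\bar qI,\qquad
0\prec\underline rI\preceq\tR .
\end{gather*}
\item The eigenvalues of $\cP_{l,0}$ lie between two positive constants. The
initial errors have finite second moments, and the noises have uniformly bounded
second moments.
\item Inequality \eqref{eq:gram} holds almost surely.
\end{enumerate}
\end{assumption}

Items 1 and 3 are contained in Assumption~1 of AH. Item 2 records what is needed
from their noise model and initialization. They start from the mean of
$\mathbf x_0$ and a fixed prior covariance $\cP_0\succ0$. An update and a fusion
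at tick $0$ then give
$\cP_0^{-1}\preceq\Omega_{l,0}\preceq\cP_0^{-1}+\bar h^2\underline r^{-1}I$, and
the initial errors have finite second moments when $\mathbf x_0$ does. The noises
need not be Gaussian, white, centred or independent.

\section{Performance Analysis}\label{sec:analysis}

We use the constants of AH, writing $\bar p$ and $\alpha$ for their $\bar p_3$
and $\alpha_3$:
\begin{equation}\label{eq:const}
\begin{aligned}
\bar p&=\underline q^{-1}+\bar h^2\underline r^{-1},&
\alpha&=(1+\bar p\bar q\check f^2)^{-1},&
\underline p_3&=\underline c\,(\alpha\underline c)^{N-1}\beta,\\
\underline p_L&=\alpha\underline p_3/\bar f^2,&
\underline p&=\min\{\underline p_3,\underline p_L\},&
\kappa&=\bar p/\underline p .
\end{aligned}
\end{equation}

\subsection{Covariance bounds}

\begin{theorem}[AH, Theorem~3 and the covariance part of Theorem~4]\label{thm:cov}
Under Assumption~\ref{ass}, the following hold almost surely for either mean.
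\begin{enumerate}
\item[(i)] $\Omega^L_{l,n}\preceq\bar pI$ and $\Omega_{l,n}\preceq\bar pI$ for
$n\geq1$.
\item[(ii)] $\Omega_{l,n}\succeq\underline p_3\Pi$ for $n\geq N$. Hence
$U^{\T}\cP_{l,n}U\preceq\underline p_3^{-1}I$ for every orthonormal basis $U$ of
$\mathcal V^\perp$.
\item[(iii)] If $\mathcal V=\{0\}$, then
$\Omega^L_{l,n}\succeq\Omega^-_{l,n}\succeq\underline p_LI$ for $n>N$.
\end{enumerate}
\end{theorem}

AH leave the range of $n$ in (iii) implicit. At earlier ticks the lower bounds
depend on the initialization, and the error analysis below covers those ticks
as well.

\subsection{Error bounds}

\begin{theorem}\label{thm:err}
Let Assumption~\ref{ass} hold with $\mathcal V=\{0\}$, and define
\begin{equation}\label{eq:gamma}
\gamma=(\bar f+\bar d_E)
\left(\frac{1}{\bar f^2+\underline q\,\underline p_3}
+\frac{\bar d_D^{\,2}}{\underline r\,\underline p_3}\right)^{1/2}.
\end{equation}
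If $\gamma<1$, the errors of the information mean are exponentially bounded in
mean square with factor $\gamma^2$. If $\kappa\gamma^2<1$, so are those of the
diffusion mean, with factor $\kappa\gamma^2$.
\end{theorem}

The hypothesis of AH involves further constants, none of which enters the proof
of Theorem~\ref{thm:err}:
\begin{gather*}
\bar p^-=\bar f^2\underline p^{-1}+\bar q,\qquad
\bar K=\bar p^-\bar h/\underline r,\qquad
\sigma_0=\min\{1,(\bar p\bar p^-)^{-1}\},\\
\delta=\frac{\sigma_0^2\underline q}{\bar f^2(1+\bar K\bar h)^2},\qquad
r_0=\frac1{1+\delta\underline p},\qquad
r_{\mathrm{loc}}=\Big(\frac{1+\sqrt{r_0}}2\Big)^2,\qquad
\rho_{\mathrm{loc}}=\frac{1+r_{\mathrm{loc}}}2,\\
\bar d_*=(1+\bar K\bar h)\bar d_E+\bar K\bar d_D(\bar f+\bar d_E),\qquad
\varepsilon_*=\frac{1-\sqrt{r_0}}{2\sqrt\kappa}.
\end{gather*}

\begin{corollary}[AH, Theorem~4]\label{cor:AH}
Let Assumption~\ref{ass} hold with $\mathcal V=\{0\}$, and suppose that the
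coherence bound $\bar d_*\leq\varepsilon_*$ holds. Then
$\gamma^2\leq r_{\mathrm{loc}}<\rho_{\mathrm{loc}}<1$. In particular, the errors
of the information mean are exponentially bounded in mean square with factor
$\rho_{\mathrm{loc}}$. If also $\kappa\rho_{\mathrm{loc}}<1$, so are those of the
diffusion mean, with factor $\kappa\rho_{\mathrm{loc}}$.
\end{corollary}

\begin{remark}\label{rem:void}
With the constants \eqref{eq:const}, the condition
$\kappa\rho_{\mathrm{loc}}<1$ is never met. Inequality \eqref{eq:p3} in the
appendix, which does not use the coherence bound, gives
$\underline p_3\leq\bar h^2/\underline r$. Since $\bar f\check f\geq1$,
\[
\kappa\geq\frac{\bar p}{\underline p_L}
\geq\frac{\bar p}{\underline p_3}\big(\bar f^2+\underline q\,\bar p\big)
\geq\frac{(\underline q^{-1}+\bar h^2\underline r^{-1})^2}
{\underline q^{-1}\,\bar h^2\underline r^{-1}}\geq4,
\]
while $\rho_{\mathrm{loc}}>1/2$. The condition $\kappa\gamma^2<1$ can be met
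(Section~\ref{sec:example}). It is still restrictive: the same display gives
$\kappa\geq\bar f^2+\underline q\,\underline p_3$, so it forces
$\bar f+\bar d_E<1$. For the information mean there is no such restriction,
because $\gamma<1$ whenever $\bar d_E=\bar d_D=0$.
\end{remark}

\section{Comparison of the Proofs}\label{sec:compare}

Table~\ref{tab} lists what each argument needs after the covariance bounds. The
middle column is the closest earlier method. It was developed for linear filters
and for local stability of the extended filter, and it does not supply the
threshold of Corollary~\ref{cor:AH}.

\begin{table}[ht]
\centering
\caption{From covariance bounds to error bounds.}\label{tab}
\small
\begin{tabular}{@{}p{2.4cm}p{4.4cm}p{3.9cm}p{3.7cm}@{}}
\hline
Task & AH & \citet{BC14,BC16} & This paper\\
\hline
Strict contraction
& Joseph form, gain bound, singular-value bound, closed-loop inverse
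& A second matrix inequality for the predicted information
& Choice of one scalar in Lemma~\ref{lem}\\[3pt]
Fusion
& Schur-complement lemma
& Convexity lemma
& Averaging Lemma~\ref{lem}\\[3pt]
Nonlinear terms and noise
& Perturbation matrix, Young inequality, conditional drift
& Separate perturbation argument
& Already in Lemma~\ref{lem}; triangle inequality\\
\hline
\end{tabular}
\end{table}

Both earlier arguments first prove that a nominal error system is stable and then
perturb it. The present proof never forms a nominal system. This also accounts
for the better constants. The discrepancies are weighted by $\tQ^{-1}$ and
$\tR^{-1}$ at the point where they enter, so they are never multiplied by a bound
on the gain.

\section{Numerical Example}\label{sec:example}

Take a scalar state and two linked nodes with weights $1/2$, both sampling at
every tick. Let $F=f>0$ and $H=\tQ=\tR=1$. Then $N=1$ and $\beta=2$ are
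admissible, and
\[
\bar p=2,\qquad \underline p_3=1,\qquad
\underline p=\underline p_L=(f^2+2)^{-1},\qquad \kappa=2(f^2+2).
\]
For $f=1$ and $\bar d_D=0$ we have $\bar K=4$ and $r_0=4800/4801$. The coherence
bound then requires $\bar d_E<4.3\times10^{-6}$, whereas $\gamma<1$ holds for all
$\bar d_E<\sqrt2-1$. For $f=1/2$ and $\bar d_E=\bar d_D=0$ we have
$\kappa\gamma^2=9/10$, so Theorem~\ref{thm:err} covers the diffusion mean.

\section{Conclusion}\label{sec:conclusion}

The error theorem of Abooshahab and Hovd follows, under its original hypotheses,
from the standard covariance bounds and one completion of squares. The same
computation relaxes the coherence bound to $\gamma<1$ and gives a satisfiable
condition for the diffusion mean. The uniform bounds on the linearizations and
their discrepancies remain assumptions, as they are in the original work.

\appendix
\section{Proofs of the Theorems}

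All inequalities between random quantities hold on each sample path on which the
bounds of Assumption~\ref{ass} hold.

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem}
In \eqref{eq:pred}--\eqref{eq:upd}, put $\vnu=D\ve^-+\mathbf v$. For every
split $\ve^-=F\mathbf a+\mathbf u$ and every vector $\vz$,
\begin{equation}\label{eq:key}
2\vz^{\T}\Omega^L\ve^L-\vz^{\T}\Omega^L\vz\leq
\|\mathbf a\|_{\Omega}^2+\|\mathbf u\|_{\tQ^{-1}}^2+\|\vnu\|_{\tR^{-1}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
From $\Omega^L\cP^-H^{\T}=H^{\T}\tR^{-1}(H\cP^-H^{\T}+\tR)$ we get
$\Omega^L\mathcal K=H^{\T}\tR^{-1}$. The update \eqref{eq:upd} therefore reads
$\Omega^L\ve^L=\Omega^-\ve^--H^{\T}\tR^{-1}\vnu$. Put $\mathbf y=\Omega^-\vz$
and expand
\[
0\leq\|\mathbf a-\cP F^{\T}\mathbf y\|_{\Omega}^2
+\|\mathbf u-\tQ\mathbf y\|_{\tQ^{-1}}^2
+\|\vnu+H\vz\|_{\tR^{-1}}^2 .
\]
The terms free of $\vz$ form the right side of \eqref{eq:key}. The linear terms
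are
\[
-2\mathbf y^{\T}(F\mathbf a+\mathbf u)+2\vz^{\T}H^{\T}\tR^{-1}\vnu
=-2\vz^{\T}\Omega^L\ve^L .
\]
The quadratic terms are
$\mathbf y^{\T}\cP^-\mathbf y+\vz^{\T}J\vz=\vz^{\T}\Omega^L\vz$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

Part (i) follows from $\cP^-\succeq\underline qI$,
$J\preceq\bar h^2\underline r^{-1}I$ and \eqref{eq:fuse}.

At a tick $k\geq2$, part (i) gives $I\preceq\bar p\,\cP_{l,k-1}$. Hence
$F^{-1}\cP^-F^{-\T}\preceq\cP+\bar q\check f^2I\preceq\alpha^{-1}\cP$, and
inversion yields
\begin{equation}\label{eq:alpha}
F_{l,k-1}^{\T}\Omega^-_{l,k}F_{l,k-1}\succeq\alpha\,\Omega_{l,k-1}.
\end{equation}
Fix $n\geq N$ and $\vz$, and let $\vz_k=\Phi_l(k,n)\vz$, so that
$\vz_k=F_{l,k-1}\vz_{k-1}$. By \eqref{eq:fuse},
$\Omega_{l,k}\succeq\underline c\,(\Omega^-_{l,k}+J^{\mathrm{col}}_{l,k})$.
Thus, for $n-N+2\leq k\leq n$,
\[
\|\vz_k\|^2_{\Omega_{l,k}}\geq
\alpha\underline c\,\|\vz_{k-1}\|^2_{\Omega_{l,k-1}}
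+\underline c\,\vz_k^{\T}J^{\mathrm{col}}_{l,k}\vz_k ,
\]
and at $k=n-N+1$ the same holds without the first term on the right. Since
$\alpha\underline c\leq1$, iteration and \eqref{eq:gram} give
$\Omega_{l,n}\succeq\underline p_3\Pi=\underline p_3UU^{\T}$. Consequently
$\|U^{\T}\cP_{l,n}U\|=\|\cP_{l,n}^{1/2}UU^{\T}\cP_{l,n}^{1/2}\|
\leq\underline p_3^{-1}$, which proves (ii). Part (iii) follows from
\eqref{eq:alpha}, part (ii) and $\|F\|\leq\bar f$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:err}}

Put $\chi=1$ for the information mean and $\chi=\sqrt\kappa$ for the diffusion
mean, so that $\chi\gamma<1$. Theorem~\ref{thm:cov} gives $\kappa\geq1$, so
$\gamma<1$ in both cases. Set
\[
g=\bar f+\bar d_E,\qquad
\lambda=\frac{\bar fg}{\bar f^2+\underline q\,\underline p_3},
\qquad\text{so that}\quad 0<\lambda\leq\gamma^2<1 .
\]

\emph{One node.} Let $n>N$, and apply Lemma~\ref{lem} at node $j$ with
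\[
\mathbf a=\lambda\ve,\qquad
\mathbf u=\big((1-\lambda)F+E\big)\ve+\mathbf w .
\]
We have $\|\ve^-\|\leq g\|\ve\|+\|\mathbf w\|$ and, by
Theorem~\ref{thm:cov}(ii), $\|\ve\|\leq\underline p_3^{-1/2}\|\ve\|_\Omega$. So
the triple $(\|\mathbf a\|_\Omega,\|\mathbf u\|_{\tQ^{-1}},\|\vnu\|_{\tR^{-1}})$
is entrywise at most
\[
\left(\lambda,\ \frac{g-\lambda\bar f}{\sqrt{\underline q\,\underline p_3}},\
\frac{\bar d_D\,g}{\sqrt{\underline r\,\underline p_3}}\right)\|\ve\|_\Omega
+\left(0,\ \frac{\|\mathbf w\|}{\sqrt{\underline q}},\
\frac{\bar d_D\|\mathbf w\|+\|\mathbf v\|}{\sqrt{\underline r}}\right).
\]
Because $g-\lambda\bar f=g\,\underline q\,\underline p_3/
(\bar f^2+\underline q\,\underline p_3)$, the first bracket has length exactly
$\gamma$. Call the length of the second $\xi_{j,n}$. By Assumption~\ref{ass},
$\E{\xi_{j,n}^2}\leq\bar\xi^2$ for some constant $\bar\xi$. The triangle
inequality in $\mathbb R^3$ now gives, for every $\vz$,
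\begin{equation}\label{eq:node}
2\vz^{\T}\Omega^L_{j,n}\ve^L_{j,n}-\vz^{\T}\Omega^L_{j,n}\vz\leq b_j^2,
\qquad b_j=\gamma\|\ve_{j,n-1}\|_{\Omega_{j,n-1}}+\xi_{j,n}.
\end{equation}

\emph{Fusion.} For the information mean, average \eqref{eq:node} with weights
$c_{j,l}$ at $\vz=\ve_{l,n}$. By \eqref{eq:fuse} and \eqref{eq:info}, the left
side becomes $\|\ve_{l,n}\|^2_{\Omega_{l,n}}$. For the diffusion mean, take
$\vz=\ve^L_{j,n}$ instead. Theorem~\ref{thm:cov} then gives
$\underline p_L\|\ve^L_{j,n}\|^2\leq b_j^2$ and, with \eqref{eq:diff},
$\|\ve_{l,n}\|^2_{\Omega_{l,n}}\leq\bar p\sum_jc_{j,l}\|\ve^L_{j,n}\|^2$. In both
cases
\begin{equation}\label{eq:tick}
\|\ve_{l,n}\|^2_{\Omega_{l,n}}\leq\chi^2\sum_{j\in\cN_l}c_{j,l}\,b_j^2 .
\end{equation}
Let $s_n=\max_l\E{\|\ve_{l,n}\|^2_{\Omega_{l,n}}}^{1/2}$. Taking expectations in
\eqref{eq:tick} and using the triangle inequality in $L^2$, we obtain
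\begin{equation}\label{eq:rec}
s_n\leq\chi\,(\gamma s_{n-1}+\bar\xi),\qquad n>N .
\end{equation}

\emph{The first $N$ ticks.} By \eqref{eq:pred}--\eqref{eq:fuse}, both
$\|\cP^L_{l,n}\|$ and $\|\cP_{l,n}\|$ are at most
$\bar f^2\max_j\|\cP_{j,n-1}\|+\bar q$. So there is a deterministic
$\theta\geq1$ such that $\Omega_{l,n-1}\succeq(\underline p_3/\theta)I$ and
$\Omega^L_{l,n}\succeq(\underline p_L/\theta)I$ for $1\leq n\leq N$. Each of
these two lower bounds was used at most once above, and weakening it costs a
factor of at most $\sqrt\theta$. With the same $\lambda$, \eqref{eq:rec}
therefore holds for $1\leq n\leq N$ with its right side multiplied by $\theta$.
Iteration gives
\[
s_n\leq\theta^N\left((\chi\gamma)^ns_0+\frac{\chi\bar\xi}{1-\chi\gamma}\right),
\qquad n\geq0 .
\]
Finally, $\E{\|\ve_{l,n}\|^2}\leq\theta s_n^2/\underline p_3$ for all $n$, and
$s_0^2$ is at most a constant times $\max_l\E{\|\ve_{l,0}\|^2}$. Squaring gives
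\eqref{eq:ebms} with $\rho=\chi^2\gamma^2$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:AH}}

It remains to compare constants. We have
$\underline c\,J^{\mathrm{col}}_{l,k}\preceq\sum_jc_{j,l}J_{j,k}
\preceq\bar h^2\underline r^{-1}I$ and $\|\Phi_l(k,n)\|\leq\check f^{\,n-k}$.
Also $\alpha(1+\check f^2)\leq1$, because $\bar p\bar q\geq1$. So
\eqref{eq:gram} gives
\begin{equation}\label{eq:p3}
\underline p_3\leq\alpha^{N-1}\underline c\,\beta
\leq\frac{\bar h^2}{\underline r}\,\alpha^{N-1}\sum_{i=0}^{N-1}\check f^{\,2i}
\leq\frac{\bar h^2}{\underline r}\big(\alpha(1+\check f^2)\big)^{N-1}
\leq\frac{\bar h^2}{\underline r}.
\end{equation}
Hence $\bar K\bar h\geq\bar p^-\underline p_3
\geq\bar f^2\underline p_3/\underline p_L=1/\alpha\geq1$, and therefore
$\underline r^{-1}\leq\bar K^2\bar h^2\underline r^{-1}\leq\bar p\bar K^2$.
The definitions give $\underline q^{-1}\leq\bar p$,
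$\underline p\leq\underline p_3$ and $\delta\leq\underline q/\bar f^2$. Using
these four inequalities in \eqref{eq:gamma},
\[
\gamma\leq\frac{\bar f}{\sqrt{\bar f^2+\underline q\,\underline p}}
+\frac{\bar d_E}{\sqrt{\underline q\,\underline p}}
+\frac{\bar d_D(\bar f+\bar d_E)}{\sqrt{\underline r\,\underline p}}
\leq\sqrt{r_0}+\sqrt\kappa\,\bar d_*
\leq\frac{1+\sqrt{r_0}}2=\sqrt{r_{\mathrm{loc}}}.
\]
Since $r_0<1$, we have $r_{\mathrm{loc}}<\rho_{\mathrm{loc}}<1$, and both
assertions follow from Theorem~\ref{thm:err}. \hfill$\blacksquare$

\end{document}
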